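\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathbf e}
\newcommand{\hXi}{\widehat\Xi}

\begin{document}
\title{Response time tails in parallel processor sharing queues with Join-the-Shortest-Queue scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join-the-Shortest-Queue (JSQ) dispatching to processor sharing (PS) servers is a standard model of a server farm, whose response time distribution was recently computed numerically for two queues.
We analyze its tail for any number $N\ge2$ of queues, with Poisson arrivals and exponential service times, and prove that there is a phase transition.
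For identical servers with uniform tie-breaking, the tail is asymptotic to $Ce^{-\gamma t}$ up to and including a critical load, and to $Ct^{-5/6}\exp(-\gamma_*t-bt^{1/3})$ above it. The exponents $\gamma_*$ and $b$ are explicit and equal those of one PS server with the combined capacity.
With unequal speeds, biased tie-breaking and fixed queue-length offsets, the second form again holds above a critical load, with $b$ governed by the slowest server. At the remaining loads the tail either is purely exponential or decays at an explicit rate; in the latter case only the rate is determined.
For two queues without offsets, the critical load is bracketed explicitly.
\end{abstract}

\begin{IEEEkeywords}
Queueing theory, response times, tail asymptotics.
\end{IEEEkeywords}

\section{Introduction}
Under Join-the-Shortest-Queue (JSQ) scheduling, a dispatcher sends each job to a server holding the fewest jobs. When the servers use processor sharing (PS), this is the usual model of a web server farm~\cite{gupta}. Service targets for such systems concern rare, long response times, so the tail of the response time distribution is of particular interest.

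Consider $N$ exponential servers with total rate $\mu$, fed by a Poisson stream of rate $\lambda<\mu$. The queue lengths are well understood. Two queues were analyzed by Kingman~\cite{kingman} and by Flatto and McKean~\cite{flattomckean}, and exact geometric tails were obtained by Foley and McDonald~\cite{foley} and, for every $N$, by Kobayashi, Sakuma and Miyazawa~\cite{ksm}. Under first-come-first-served discipline the queue lengths seen on arrival determine the response time distribution. Under PS, later arrivals matter too, and where they go depends on every queue. Bor and Harrison~\cite{bor} derived functional equations for the response time transform when $N=2$ and solved them numerically. They also asked how ties should be broken and whether the faster server should be favoured by a fixed offset. A numerical solution does not reveal the tail, and we know of no earlier result giving even its exponential decay rate.

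For a single PS server the tail is known and has an unusual form:
\begin{equation}\label{flatto}
\PP(W>t)\sim Ct^{-5/6}\exp\big(-\gamma_*t-bt^{1/3}\big),
\end{equation}
where $\gamma_*=(\sqrt\mu-\sqrt\lambda)^2$ and $b=3(\pi/2)^{2/3}(\lambda\mu)^{1/6}$. This law is due to Pollaczek~\cite{pollaczek} and Flatto~\cite{flatto} for service in random order, and carries over to PS by~\cite{borst}. Guillemin and Boyer~\cite{guillemin} gave a spectral treatment. Single servers with other light-tailed service times are studied in~\cite{mandjes,zhen}.

Since JSQ pools the servers, one might expect \eqref{flatto} to hold for $N$ queues as well. We prove that it does so, with a suitable $b$, exactly when the load exceeds a critical value strictly between $0$ and $1$. For identical servers with uniform tie-breaking we obtain the exact form of the tail at every load. For general speeds and routing, one low-load case remains in which we find only the decay rate. The multiplicative constants are shown to exist but are not evaluated.

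Section~\ref{model} sets up the equations and states the results. Section~\ref{solve} solves the equations asymptotically. Section~\ref{eval} applies the results to the examples and routing questions of~\cite{bor}, and Section~\ref{conc} concludes. All proofs are in the appendices.

\section{Equations for the response time of $N$ JSQ-PS queues}\label{model}
There are $N\ge2$ PS queues with exponential service rates $\mu_1\le\dots\le\mu_N$. Put $\mu=\sum_j\mu_j$ and $\rho=\lambda/\mu\in(0,1)$. Queue $j$ has length $n_j$ and a fixed integer offset $k_j\ge0$. The state is the vector $x$ with entries $x_j=n_j+k_j$. An arrival joins a queue with minimal $x_j$, and ties are broken with probabilities that depend only on the set of tied queues. Let $p_j(x)$ be the probability that it joins queue $j$. Ordinary JSQ has all offsets zero.

We write $S=\sum_jx_j$ and $d_m=(m,\dots,m)$, and $\e_j$ for the unit vectors. Notice that $\max_jx_j$ can increase only from a diagonal state $d_m$. The letter $C$ denotes positive constants that may change from line to line.

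\subsection{Conditional response times}
Tag a customer in queue $i$. Until it leaves, the state evolves on $\{n_i\ge1\}$ with the irreducible, defective generator
\begin{align*}
Q_if(x)={}&\lambda\sum_jp_j(x)\big[f(x+\e_j)-f(x)\big]\\
&+\sum_{j:\,n_j>0}\mu_j\big[c_jf(x-\e_j)-f(x)\big],
\end{align*}
where $c_i=1-1/n_i$ and $c_j=1$ for $j\ne i$. Setting every $c_j=1$ gives the generator $Q$ of the untagged system, whose equilibrium distribution we denote by $\pi$. Poisson arrivals see $\pi$, so the equilibrium response time $W$ satisfies
\[
\PP(W>t)=\sum_iP_i(t),\quad P_i(t)=\sum_x\pi_i(x)\,e^{tQ_i}1(x),
\]
with $\pi_i(x)=\pi(x-\e_i)p_i(x-\e_i)$.

\subsection{Tail of the unconditional response time distribution}
\begin{definition}
Let $\Lambda(y)=(1-y)(\mu-\lambda/y)$. On $[\rho,\sqrt\rho]$ this function increases from $0$ to $\gamma_*=(\sqrt\mu-\sqrt\lambda)^2$.
\begin{enumerate}
\item $\rho_0$ is the unique root in $(0,1)$ of
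\[
\mu(1-\sqrt{\rho_0})^2=\mu_1\big(1-\rho_0^{N/2}\big).
\]
\item For $\rho<\rho_0$, $z$ is the unique root in $(\rho,\sqrt\rho)$ of
\[
\Lambda(z)=\mu_1(1-z^N).
\]
For $\rho\ge\rho_0$, $z=\sqrt\rho$.
\item $\gamma_0=\Lambda(z)$. Thus $\gamma_0<\gamma_*$ for $\rho<\rho_0$, and $\gamma_0=\gamma_*$ otherwise.
\end{enumerate}
\end{definition}

These quantities describe two ways of being delayed. In the first, all queues grow long together and the system stays critically loaded, which costs $\gamma_*$ per unit time. In the second, all queues grow, after which the slowest server drains unusually slowly while the others return to normal. For $\rho<\rho_0$ this is cheaper, costing $\gamma_0$. The customer may also linger while all queues stay short, and this can be cheaper than either.

\medskip
\begin{theorem}\label{main}
There is a critical load $\rho_c\in[\rho_0,1)$, depending only on the ratios $\mu_j/\mu$, the offsets and the tie-breaking rule, with the following properties.
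\begin{enumerate}
\item At every load the decay rate $\gamma=-\lim_{t\to\infty}t^{-1}\log\PP(W>t)$ exists, and $0<\gamma\le\gamma_0$. Moreover, $\gamma=\gamma_*$ if and only if $\rho\ge\rho_c$.
\item If $\gamma<\gamma_0$, or if $\rho=\rho_c>\rho_0$, then
\begin{equation}\label{pure}
\PP(W>t)\sim Ce^{-\gamma t}.
\end{equation}
\item If $\rho>\rho_c$, then \eqref{flatto} holds with
\begin{equation}\label{bdef}
b=3\Big(\frac{\pi N\mu_1}{2\mu}\Big)^{2/3}(\lambda\mu)^{1/6}.
\end{equation}
\end{enumerate}
\end{theorem}
\medskip

The only case without exact asymptotics is $\rho\le\rho_0$ with $\gamma=\gamma_0$. It can occur (Proposition~\ref{offset}), but not in the symmetric system.

\medskip
\begin{theorem}\label{sym}
Suppose that the servers are identical, the offsets are zero and ties are broken uniformly. Then $\rho_c>\rho_0>(1-N^{-1/2})^2$. The tail has the form \eqref{pure} for all $\rho\le\rho_c$, and the form \eqref{flatto}, with $b=3(\pi/2)^{2/3}(\lambda\mu)^{1/6}$, for all $\rho>\rho_c$.
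\end{theorem}

\section{Solving the equations asymptotically}\label{solve}
\subsection{A renewal equation}
Let $L=J-cI$ be an irreducible nearest-neighbour matrix, where $c>0$ and $J\ge0$ has bounded entries. The weight of a path is the product of its entries of $J$. Fix a finite nonempty set $F$ and a bounded function $f>0$. Let $J_k(x,x')$ be the total weight of the $k$-step paths from $x$ to $x'\in F$ with no intermediate state in $F$. Let $f_k(x)$ be the total weight of the $k$-step paths from $x$ that avoid $F$ after step $0$, each multiplied by $f$ at its endpoint. Define
\begin{align*}
\Xi(x,x';t)&=e^{-ct}\sum_{k\ge1}\frac{t^{k-1}}{(k-1)!}J_k(x,x'),\\
Y(t,x)&=e^{-ct}\sum_{k\ge0}\frac{t^k}{k!}f_k(x).
\end{align*}
Splitting paths at their first visit to $F$ shows that $U(t,x)=e^{tL}f(x)$ satisfies
\begin{equation}\label{renewal}
U(t,x)=Y(t,x)+\sum_{x'\in F}\int_0^t\Xi(x,x';\tau)U(t-\tau,x')\,d\tau.
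\end{equation}
Let $T_t$ be the semigroup of $L$ restricted to the complement of $F$. For $x\notin F$ we have $Y=T_tf$ and $\Xi(x,x';t)=\sum_{x''\notin F}T_t(x,x'')J(x'',x')$. The values for $x\in F$ follow by one more step and a convolution with $e^{-ct}$.

Put $\hXi=\int_0^\infty\Xi\,dt$. When this is finite, let $r$ be its Perron root on $F\times F$. On this set $\int_0^\infty e^{tL}dt=c^{-1}\sum_k\hXi^k$, so $L$ is \emph{transient}, meaning that the integral is finite, exactly when $r<1$. Suppose instead that $r=1$, that $\Xi$ has a finite first moment and that $Y$ has a decreasing integrable bound. Then $U(t,x)$ has a positive finite limit, by the Markov renewal theorem~\cite[Sec.~VII.4]{asmussen}.

\subsection{Purely exponential tails}
\begin{lemma}\label{drift}
Let $\rho<y<1$, $y^{1-N}<w<y^{-N}$ and $V(x)=y^{-S}+\sum_jw^{x_j}$. If $\beta<\min\{\Lambda(y),\mu_1(1-1/w)\}$, then $QV\le-\beta V$ outside a finite set. Consequently $\sum_x\pi(x)w^{\max_jx_j}<\infty$ for every $1<w<\rho^{-N}$.
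\end{lemma}
\medskip

Sharper results on $\pi$ for ordinary JSQ are in~\cite{ksm}. Let $\gamma_i$ be the decay parameter of $Q_i$~\cite{kingman63}, that is, the supremum of those $\beta$ for which $Q_i+\beta I$ is transient.

\medskip
\begin{proposition}\label{isolated}
We have $\gamma_i>0$, and $P_i(t)=O(e^{-\beta t})$ for every $\beta<\min\{\gamma_i,\gamma_0\}$. If $\gamma_i<\gamma_0$, then $P_i(t)\sim Ce^{-\gamma_it}$.
\end{proposition}

\medskip
\begin{lemma}\label{lower}
If $\rho\le\rho_0$, then $\PP(W>t)\ge e^{-\gamma_0t-o(t)}$.
\end{lemma}

\subsection{Transformation to a critically loaded system}
Put $\theta=\rho^{-1/2}$ and $m_j=\mu_j/\mu$, and let $m_0(x)$ be the sum of $m_j$ over the idle servers. Exponential tilting, as used for queue lengths in~\cite{foley}, gives
\begin{equation}\label{tilt}
e^{tQ_i}1=e^{-\gamma_*t}\,\theta^S\,e^{\sqrt{\lambda\mu}\,t\,\cL_i}\,\theta^{-S},
\end{equation}
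where
\begin{align*}
\cL_if(x)={}&\sum_jp_j(x)f(x+\e_j)+\sum_{j:\,n_j>0}m_jc_jf(x-\e_j)\\
&+(\theta m_0(x)-2)f(x).
\end{align*}
This is JSQ at load one, in which every service opportunity lost to idleness earns a factor $\theta$. The actual load enters only through that reward. The reward attracts paths to short queues, whereas the departure of the tagged customer, at rate $m_i/n_i$, drives surviving paths away from them. As in the pinning models of statistical physics~\cite{giacomin}, monotonicity in the reward yields a single transition. We define $\rho_c$ as the infimum of the loads $\rho>\rho_0$ at which every $\cL_i$ is transient.

\subsection{Comparison with a single queue}
Fix $i$ and put $a=Nm_i$. Near the diagonal $m_i/n_i$ is close to $a/S$, which suggests comparing $\cL_i$ with
\[
\mathcal Bv(s)=v(s+1)+\frac{s}{s+a}v(s-1)-2v(s),\quad s\ge0.
\]
Let $h$ solve $\mathcal Bh=0$ with $h(0)=1$, and define
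\begin{align*}
\omega(t)&=(1+t)^{-5/6}e^{-b_at^{1/3}},\qquad b_a=3(\pi a/2)^{2/3},\\
g(s)&=\int_0^\infty e^{\tau\mathcal B}(s,0)\,d\tau,\\
u(t,s)&=\int_0^\infty e^{\tau\mathcal B}(s,0)\,\frac\delta2e^{-\delta|t-\tau|}\,d\tau,\quad t\in\mathbb R.
\end{align*}
Then $\partial_tu=\mathcal Bu$ for $s\ge1$. Also $|\partial_tu|\le\delta u$, $u\le e^{\delta t}$ and $\int_{\mathbb R}u\,dt=g$.

\medskip
\begin{lemma}\label{single}
The function $h$ increases to infinity and $g$ is bounded. There is $c_0>0$ such that $u(t,s)\sim c_0h(s)\omega(t)$ as $t\to\infty$, for each $s$. If $0<\eta<1$ and $\delta=\eta^2/6$, then
\[
|u(t,s+1)/u(t,s)-1|\le\eta
\]
for all large $s$, uniformly in $t$. Both $h(s+1)/h(s)$ and $g(s+1)/g(s)$ tend to $1$.
\end{lemma}
\medskip

We measure the imbalance between the queues by
\[
\psi(x)=\sum_j\theta^{Nx_j-S}\ \ge\ \theta^{\max_jx_j-\min_jx_j}.
\]
When $\rho>\rho_0$, this function has negative drift under $\cL_i$ away from the diagonal, even where the idleness reward is collected. It can therefore absorb the error made in replacing $N$ queues by one.

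\medskip
\begin{lemma}\label{barrier}
Let $\rho>\rho_0$. There are positive constants $\alpha,\eta,A,M$ and integers $\ell,K_0$, with $1+\eta<\theta$ and $\theta(1-\eta)>1$, such that the following holds for all $K\ge K_0$ and $0\le\varepsilon\le1/(2M)$. Put $\delta=\eta^2/6$, $E=e^{-\alpha(S-K)}$ and
\begin{align*}
\chi^\pm(x)&=1\pm\varepsilon M(1-E)\pm(AS^{-2}+\varepsilon E)\psi(x),\\
U^\pm(t,x)&=u(t,S\pm\ell)\chi^\pm(x).
\end{align*}
Then $(\cL_i-\partial_t)U^+\le0\le(\cL_i-\partial_t)U^-$ whenever $S>K$. The same holds with $h$ in place of $u$.
\end{lemma}
\medskip

The two bounds are within a factor $1+O(\varepsilon)$ of each other far up the diagonal. Since every path to infinity passes through all high diagonal states, this is enough for exact asymptotics.

\medskip
\begin{proposition}\label{pooled}
Let $\rho>\rho_0$, $K\ge K_0$, $F=\{S\le K\}$, $L=\cL_i$ and $c=2$. Then $\hXi$ is finite, and
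\[
P_i(t)\sim
\begin{cases}
Ce^{-\gamma_*t}\,\omega(\sqrt{\lambda\mu}\,t)&\text{if }r<1,\\
Ce^{-\gamma_*t}&\text{if }r=1.
\end{cases}
\]
\end{proposition}

\section{Evaluation}\label{eval}
\subsection{The critical load of a pair of queues}
\begin{proposition}\label{pair}
For $N=2$, zero offsets and any tie-breaking probabilities,
\[
\Big(1+\frac{2\mu_1}{\mu_2}\Big)^{-2}\le\rho_c<\Big(1+\frac{2\mu_1^2}{\mu_2(\mu_2+2\mu_1)}\Big)^{-2}.
\]
\end{proposition}
\medskip

For the symmetric pair, this and Theorem~\ref{sym} give $1/9<\rho_c<9/25$. Table~\ref{tab} covers the two systems whose densities are computed in~\cite{bor}. Both lie above their critical loads, so both have tails of the form \eqref{flatto}.

\begin{table}[t]
\caption{Tail parameters for the medium and heavy load systems of~\cite{bor}, with $\lambda=1$ and any tie-breaking probabilities.}
\label{tab}
\centering
\begin{tabular}{lcc}
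\toprule
$(\mu_1,\mu_2)$ & $(0.9,1.1)$ & $(0.4,0.8)$\\
\midrule
Load $\rho$ & 0.500 & 0.833\\
Bounds on $\rho_c$ & 0.143, 0.440 & 0.250, 0.640\\
Decay rate $\gamma_*$ & 0.1716 & 0.00911\\
Coefficient $b$ & 4.24 & 3.19\\
Decay rate, static split & 0.0772 & 0.00304\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Static scheduling and a single fast server}
Splitting the arrivals at random, in proportion to the service rates, gives independent PS queues of load $\rho$. By \eqref{flatto} the decay rate is then $\mu_1(1-\sqrt\rho)^2$. For $\rho\ge\rho_c$, JSQ improves it by the factor $\mu/\mu_1\ge N$.

For $\rho>\rho_c$ and identical servers, the JSQ tail matches that of one server of rate $\mu$ up to a constant factor. With unequal speeds, \eqref{bdef} shows that it is heavier by an unbounded, subexponential factor. By Theorem~\ref{sym}, a symmetric farm attains the pooled rate only at loads above $1-2/\sqrt N$.

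\subsection{Routing probabilities and offsets}
Tie-breaking and offsets may move $\rho_c$, but above $\rho_c$ they affect only the constant $C$. At any load, no choice of them gives a decay rate larger than $\gamma_0$. At light load a large offset, of the kind proposed in~\cite{bor}, attains this bound.

\medskip
\begin{proposition}\label{offset}
Let $N=2$, $\rho<\rho_0$ and $\sqrt{\mu_2}-\sqrt\lambda\ge\sqrt{\gamma_0}$. These conditions hold for small $\lambda$ if $\mu_1<\mu_2$. If $k_2=0$ and $k_1$ is large enough, then $\gamma=\gamma_0<\gamma_*$.
\end{proposition}

\section{Conclusion}\label{conc}
With Poisson arrivals and exponential service times, the response time tail under JSQ-PS changes form at a critical load. Above it, the queues follow the single-server law \eqref{flatto}, modified by the slowest speed. Below it, the decay rate is strictly smaller than the pooled rate, and in the symmetric system the tail is purely exponential.

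Some questions remain open. We have not found the subexponential factor when $\rho\le\rho_0$ and $\gamma=\gamma_0$. The critical load, and the decay rate when $\gamma<\gamma_0$, are characterized through Perron roots rather than in closed form. Finally, choosing the best offset at high load requires the dependence of $C$ on the routing rule.

\newpage
\onecolumn

\section{Appendices}

\subsection{Proof of Lemma \ref{drift}}
Queue $j$ receives arrivals only when $x_j\le S/N$. Therefore
\[
Qy^{-S}=\big[-\Lambda(y)+(1-y)\mu m_0(x)\big]y^{-S},\qquad
Qw^{x_j}\le-\mu_j(1-1/w)w^{x_j}+\lambda w^{1+S/N}+C.
\]
As $\max_jx_j\to\infty$ we have $w^{S/N}=o(y^{-S})$. If a server is idle, then also $y^{-S}\le Cy^{-(N-1)\max_jx_j}=o(w^{\max_jx_j})$. All the positive terms are thus $o(V)$, which proves the drift inequality. Taking $\beta>0$, Foster's criterion gives $\sum_x\pi(x)V(x)<\infty$. Choosing $y$ close to $\rho$ and $w$ close to $y^{-N}$ gives the last assertion. \hfill$\square$

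\subsection{Proof of Proposition \ref{isolated}}
Fix $0<\beta_1<\gamma_0$. Apply Lemma~\ref{drift} with $y=z$ and $w$ close to $z^{-N}$. Then $Q_iV\le QV\le-\beta_1V$ outside a finite set $F$, and $\sum_x\pi_i(x)V(x)<\infty$ because $z>\rho$. Use \eqref{renewal} with $L=Q_i$, $c=\lambda+\mu$ and $f=1$. Since $T_t1\le T_tV\le e^{-\beta_1t}V$, both $\Xi$ and $Y$ are at most $Ce^{-\beta_1t}V(x)$.

The Perron root $r(\beta)$ of $\int e^{\beta t}\Xi\,dt$ is therefore continuous and strictly increasing for $\beta<\beta_1$. Also $r(0)<1$, since $Q_i$ is irreducible and defective. Hence $\gamma_i>0$. Multiply \eqref{renewal} by $e^{\beta t}$. If $\beta<\min\{\gamma_i,\beta_1\}$, then $r(\beta)<1$ and $e^{\beta t}U$ is bounded on $F$. If $\beta=\gamma_i<\beta_1$, then $r(\beta)=1$ and $e^{\beta t}U(t,x)$ has a positive limit. In both cases \eqref{renewal} gives $e^{\beta t}U(t,x)\le CV(x)$ for all $x$. Sum against $\pi_i$, using dominated convergence. As $\beta_1$ was arbitrary, the proposition follows. \hfill$\square$

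\subsection{Proof of Lemma \ref{lower}}
Tag a customer in queue $1$. By irreducibility we may start at any high diagonal state $d_l$. Drive server $j$ by a Poisson process of potential services with rate $\mu_j$. Given the queue-length path, the tagged customer survives with probability $\Pi=\prod(1-1/n_1)$, the product being over departures from queue $1$.

Fix $y\in(\rho,\sqrt\rho)$ and change the rates to $\lambda/y$ and $\mu_jy$. Let $Z(t)$ be the number of arrivals minus the number of potential services. The original law has density $y^{Z(t)}e^{-\Lambda(y)t}$ with respect to the new one, under which $Z(t)/t\to v=\lambda/y-\mu y>0$.

The maximum increases only from the diagonal, so $\max_jx_j(t)\le1+\sup_{\tau\le t}S(\tau)/N$. As long as no server has been idle, $S=Nl+Z$, and hence
\[
\min_jx_j(t)\ge S(t)-(N-1)\max_jx_j(t)\ge l+\frac{Z(t)}N-\Big(\sup_{\tau\le t}Z(\tau)-Z(t)\Big)-N.
\]
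The right side is $vt/N+o(t)$ almost surely. For large $l$, with probability at least $1/2$, every queue therefore always holds at least two customers. On this event $n_1(t)\sim vt/N$ and $\Pi=e^{-o(t)}$. So there are integers $m=vt_1/N+o(t_1)$ such that, under the original law,
\[
\PP\big(W>t_1,\ n_1(t_1)\ge m\big)\ge y^{Nm}e^{-\Lambda(y)t_1-o(t_1)}.
\]

Now let $t_2=m/(\mu_1y^N)$. By Stirling's formula, server $1$ has exactly $m-1$ potential services in the next $t_2$ time units with probability $y^{-Nm}\exp\{-\mu_1(1-y^N)t_2-o(t_2)\}$. The tagged customer survives them with probability at least $\prod_{n=2}^m(1-1/n)=1/m$. Multiplying these bounds gives
\[
\limsup_{t\to\infty}-t^{-1}\log\PP(W>t)\le\max\{\Lambda(y),\mu_1(1-y^N)\}.
\]
Let $y\to z$. For $\rho\le\rho_0$ both terms tend to $\gamma_0$. \hfill$\square$

\subsection{Proof of Lemma \ref{single}}
We have $h(1)=2$, and $\mathcal Bh=0$ shows that the increments of $h$ increase. Since $\mathcal B$ is a defective generator, $g(s)\le g(0)<\infty$.

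Define polynomials by $R_0=1$ and $(s+a)R_{s+1}(\xi)=2(s+a)\xi R_s(\xi)-sR_{s-1}(\xi)$, so that $R_s(1)=h(s)$. The spectral representation of birth-death processes~\cite{karlin} gives
\[
e^{t\mathcal B}(s,0)=\int e^{-(2-2\xi)t}R_s(\xi)\,\nu(d\xi),
\]
where $\nu$ is the probability measure that makes the $R_s$ orthogonal. The polynomials $(a)_sR_s/s!$ are the Pollaczek polynomials $P_s^{(a/2)}(\xi;a/2,0)$; for $a=1$ compare~\cite{guillemin}. By~\cite{dlmf}, $\nu$ is absolutely continuous on $(-1,1)$, with density at $\xi=\cos\phi$ proportional to
\[
(\sin\phi)^{a-1}e^{(2\phi-\pi)\zeta}\,\big|\Gamma(a/2+\mathrm i\zeta)\big|^2,\qquad\zeta=\tfrac a2\cot\phi.
\]
By Stirling's formula this is asymptotic to $Ce^{-\pi a/\phi}$ as $\phi\downarrow0$. Laplace's method then gives
\[
e^{t\mathcal B}(s,0)\sim Ch(s)\int_0^\infty\phi\,e^{-t\phi^2-\pi a/\phi}\,d\phi\sim c_0h(s)\omega(t).
\]
Indeed, $t\phi^2+\pi a/\phi$ is least at $\phi=(\pi a/2t)^{1/3}$. There its value is $b_at^{1/3}$, its second derivative is $6t$, and $t\phi^4\to0$. Convolution with $\frac\delta2e^{-\delta|t|}$ preserves these asymptotics.

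Fix $t$ and put $q_s=u(t,s+1)/u(t,s)>0$. From $\mathcal Bu\le\delta u$ we obtain, for $s\ge a/\delta$,
\[
q_s\le\varphi(q_{s-1}),\qquad\varphi(q)=2+\delta-\frac{1-\delta}q.
\]
If $|q-1|\ge\eta$, then $(q-1)^2\ge\eta^2(q+1)/3$, so $q-\varphi(q)=[(q-1)^2-\delta(q+1)]/q\ge\delta$. A ratio below $1-\eta$ would thus force later ratios to become negative, which is impossible. A ratio above $1+\eta$ is at most $2+\delta$ and falls by at least $\delta$ per step. Once at most $1+\eta$, the ratios stay so, because $\varphi$ is increasing. This proves the uniform bound. The same argument applies to $h$ and $g$ for every $\eta$. \hfill$\square$

\subsection{Proof of Lemma \ref{barrier}}
Write $\cL=\cL_i$.

\emph{Step 1: drift of the imbalance.} Let $\psi_j=\theta^{Nx_j-S}$. If queue $j$ is busy and $p_j(x)=0$, then
\[
\frac{\cL\psi_j}{\psi_j}\le\theta^{-1}+\theta(1-m_j)+m_j\theta^{1-N}-2=\theta\big[(1-\theta^{-1})^2-m_j(1-\theta^{-N})\big].
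\]
Here each other server contributes at most a factor $\theta$, through a departure if it is busy and through the reward if it is idle. The right side is negative because $\rho>\rho_0$. If queue $j$ is idle or $p_j(x)>0$, then $\psi_j$ is bounded. Hence $\cL\psi\le-2\kappa\psi+C_0$ for some $\kappa,C_0>0$.

One step changes $\psi$ by a factor of at most $\theta^N$. So there is $\alpha\in(0,0.1)$ such that
\begin{equation}\label{psidrift}
(\cL-\partial_t)(v\psi)\le(-\kappa\psi+C_0)v
\end{equation}
for every $v=v(t,S)>0$ with $|v(t,S\pm1)/v(t,S)-1|\le3\alpha$ and $|\partial_tv|\le3\alpha v$. Choose $\eta\le\alpha/10$ satisfying the two stated conditions, and put $u_\pm=u(t,S\pm\ell)$. By Lemma~\ref{single}, \eqref{psidrift} applies to $v=u_\pm S^{-2}$ and $v=u_\pm E$ for large $S$.

\emph{Step 2: error of the single-queue approximation.} We claim that
\begin{equation}\label{err}
m_0(x)+|m_i/n_i-a/S|\le C\psi S^{-2}.
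\end{equation}
Let $D=\max_jx_j-\min_jx_j$. If no server is idle and $n_i\ge S/(2N)$, then \eqref{err} follows from $|S-Nn_i|\le N(D+k_i)$. Otherwise $D\ge S/(2N)-\max_jk_j$, so $\psi$ is exponentially large in $S$.

By \eqref{err} and $\partial_tu=\mathcal Bu$,
\[
(\cL-\partial_t)u_\pm=\Big(\frac a{S\pm\ell+a}-\frac aS\Big)u(t,S\pm\ell-1)+O(\psi S^{-2})u_\pm.
\]
So for $\ell\ge4a$ and $S$ large in terms of $\ell$,
\begin{equation}\label{shift}
\pm(\cL-\partial_t)u_\pm\le\big(-\tfrac12a\ell+C\psi\big)S^{-2}u_\pm,
\end{equation}
where $C$ does not depend on $\ell$.

\emph{Step 3: the factor $1-E$.} Write $v=u_\pm$. For large $S$, Lemma~\ref{single} and \eqref{err} give
\begin{align}
&(\cL-\partial_t)[(1-E)v]-(1-E)(\cL-\partial_t)v\nonumber\\
&\qquad=E\big[(1-e^{-\alpha})v(t,S+1)-(1-m_0-m_i/n_i)(e^\alpha-1)v(t,S-1)\big]\nonumber\\
&\qquad\le E\big[(1+\eta)(1-e^{-\alpha})-(1-2\eta)(e^\alpha-1)+C\psi S^{-2}\big]v
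\le E\big[-\tfrac12\alpha^2+C\psi S^{-2}\big]v.\label{comm}
\end{align}

\emph{Step 4: choice of constants.} The factor $1\pm\varepsilon M(1-E)$ lies in $[1/2,3/2]$. Combining \eqref{psidrift}, \eqref{shift} and \eqref{comm},
\[
\frac{\pm(\cL-\partial_t)U^\pm}{u_\pm}\le\frac{(C_1-\kappa A)\psi+AC_0-a\ell/4}{S^2}+\varepsilon E\big(C_0-\tfrac12M\alpha^2\big),
\]
with $C_1$ independent of $A,M,\ell,K,\varepsilon$. Take $M=2C_0/\alpha^2$, $A=C_1/\kappa$ and $\ell\ge\max\{4a,4AC_0/a\}$, and then $K_0$ large. Only the equation and the bounds on ratios and on $\partial_tu$ were used, so the proof also applies to $h$. \hfill$\square$

\subsection{Proof of Proposition \ref{pooled}}
Use \eqref{renewal} with $f=\theta^{-S}$. Put $h^\pm=h(S\pm\ell)\chi^\pm$ and $g^\pm=g(S\pm\ell)\chi^\pm$. A path from outside $F$ enters it on the level $S=K$.

\emph{Step 1: bounds on excursions.} Let $x\notin F$. The derivative of $T_\tau U^\pm(t-\tau,\cdot)(x)$ in $\tau$ is
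\[
T_\tau\big[(\cL-\partial_t)U^\pm\big](t-\tau,\cdot)(x)-\sum_{x'}\Xi(x,x';\tau)U^\pm(t-\tau,x').
\]
All sums converge absolutely, since the rates are bounded and the functions grow at most exponentially. Integrate in $\tau$ and use Lemma~\ref{barrier}. This gives $T_tU^+(0,\cdot)\le U^+(t,\cdot)$, and in the same way $T_\tau1\le T_\tau h^+\le h^+$ and $\hXi<\infty$. Since $T_\tau U^-(t-\tau,\cdot)\le e^{\delta(t-\tau)}h^+\to0$ as $\tau\to\infty$, we also obtain
\begin{equation}\label{compare}
\pm U^\pm(t,x)\ge\pm\sum_{x'}\int_0^\infty\Xi(x,x';\tau)U^\pm(t-\tau,x')\,d\tau,
\qquad
\pm g^\pm(x)\ge\pm\sum_{x'}\hXi(x,x')g^\pm(x').
\end{equation}
The second pair of inequalities is the integral of the first over $t\in\mathbb R$.

Keep only $\tau\in[t,t+1]$ in the inequality for $U^+$, and note that $\Xi(t+\tau)\ge e^{-2\tau}\Xi(t)$. Also note that $u(0,s)\ge(1-\eta)^s/C$ by Lemma~\ref{single}. With $\sigma=1/(\theta(1-\eta))<1$, we get for $t\ge0$
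\begin{equation}\label{bounds}
\Xi(x,x';t)\le C_KU^+(t,x),\qquad Y(t,x)\le C\sigma^KU^+(t,x),\qquad U^+(t,x)\le C\omega(t)(1+\eta)^S\psi(x),
\end{equation}
where only $C_K$ depends on $K$. Hence $\Xi$ and $Y$ are $O(\omega)$ for $x\in F$ too. Since $\theta(1+\eta)<\theta^2=1/\rho$, Lemma~\ref{drift} gives
\begin{equation}\label{dom}
\sum_x\pi_i(x)\theta^S(1+\eta)^S\psi(x)\le N\sum_x\pi_i(x)\big(\theta(1+\eta)\big)^{N\max_jx_j}<\infty.
\end{equation}

If $r=1$, then $U(t,x)$ has a positive limit, and $U\le C(1+\eta)^S\psi$ by \eqref{renewal} and \eqref{bounds}. The result follows from \eqref{tilt} and \eqref{dom}. From now on let $r<1$. This means that $\cL$ is transient, so it holds for every $K\ge K_0$.

\emph{Step 2: $U=O(\omega)$.} This is the standard argument for subexponential densities~\cite{chover}. The function $\omega$ decreases, $\omega(t+\tau)/\omega(t)\to1$ for fixed $\tau$, and
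\begin{equation}\label{subexp}
\omega(\tau)\omega(t-\tau)\le2\omega(t)\exp\big\{-(2-2^{1/3})b_a\tau^{1/3}\big\},\qquad0\le\tau\le t/2.
\end{equation}
Let $v>0$ be the Perron vector of $\hXi$, and let $\mathcal M(t)$ be the supremum of $U(\tau,x)/(v(x)\omega(\tau))$ over $\tau\le t$ and $x\in F$. Divide \eqref{renewal} by $v(x)\omega(t)$ and split the integral at $R$ and $t-R$. The first part is at most $(r+o(1))\mathcal M(t)$. By \eqref{subexp}, the second is an arbitrarily small multiple of $\mathcal M(t)$ for large $R$. The third is bounded for fixed $R$. Thus $\mathcal M(t)\le C+\frac{1+r}2\mathcal M(t)$, so $\mathcal M$ is bounded. By \eqref{renewal} and \eqref{bounds},
\begin{equation}\label{Ubound}
U(t,x)\le C\omega(t)(1+\eta)^S\psi(x)\qquad\text{for all }x\text{ and }t\ge0.
\end{equation}
In view of \eqref{tilt} and \eqref{dom}, it remains to show that $U(t,x)/\omega(t)$ has a positive limit for each $x$.

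\emph{Step 3: limit points are proportional.} Suppose that $G(t)=e^{-2t}\sum_ka_kt^k$ with $a_k\ge0$, and that $G=O(\omega)$. We claim that $G'=o(\omega)$. Indeed, $G'(t)=e^{-2t}\sum_ka_kt^k(k/t-2)$. For $0<\zeta<1$, the terms with $|k/t-2|\le2\zeta$ contribute at most $2\zeta G(t)$ in absolute value. Comparing the others with the series for $G((1\pm\zeta)t)$ bounds their sums by
\[
CG((1\pm\zeta)t)\exp\big\{-2t[(1\pm\zeta)\log(1\pm\zeta)\mp\zeta]\big\},
\]
which is exponentially small. This proves the claim, and it follows that $G(t+\tau)-G(t)=o(\omega(t))$ for fixed $\tau$. It applies to each entry of $U$ and $\Xi$.

Let $U_\infty$ be a pointwise limit of $U(t,\cdot)/\omega(t)$ along a sequence of times tending to infinity. Since $\cL U=\partial_tU=o(\omega)$, we have $\cL U_\infty=0$. By irreducibility $U_\infty$ is either zero or strictly positive.

Any two positive solutions $H,H'$ of $\cL H=0$ are proportional. To see this, note that $H'/H$ is harmonic for the irreducible chain with rates $J(x,x')H(x')/H(x)$. That chain must leave the finite set $\{\max_jx_j\le m\}$, and can do so only from $d_m$. So $H'/H$ is constant on this set, for every large $m$.

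\emph{Step 4: the time integral is nearly constant on a level.} Let $\Phi(x)=\int_0^\infty U(t,x)\,dt$. Integrate \eqref{renewal}, and use \eqref{compare} and \eqref{bounds} with $K=K_0$ and $\varepsilon=0$. For large $S$ and $m$ this gives
\begin{equation}\label{Phi}
\Phi(x)\le Cg(S)(1+\psi S^{-2}),\qquad\Phi(d_m)\ge g(Nm)/C.
\end{equation}
So $\Phi(d_m+x)/\Phi(d_m)$ is bounded in $m$ for each $x\in\mathbb Z^N$. As $\cL\Phi=-f\le0$, each pointwise limit is nonnegative and superharmonic for the free JSQ chain on $\mathbb Z^N$. This chain has arrival rate $1$, service rates $m_j$, no boundary and no tagged customer.

The free chain is irreducible, and it is also recurrent. Indeed, the drift bound for $\psi$ holds for it, so it returns to the diagonal in finite mean time. Its total $S$ is a symmetric random walk. By Wald's identity its successive positions on the diagonal form a mean-zero random walk on $\mathbb Z$, which is recurrent.

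Nonnegative superharmonic functions of the free chain are therefore constant, and $\Phi(d_m+x)/\Phi(d_m)\to1$. Consequently, for each $\varepsilon>0$ and all large $m$,
\begin{equation}\label{harnack}
\big|\Phi(x')/\Phi(d_m)-1\big|\le\varepsilon\psi(x')\qquad\text{whenever }S(x')=Nm.
\end{equation}
For $\psi(x')$ above a large constant this follows from \eqref{Phi}. Only finitely many values of $x'-d_m$ remain, and the limit covers those.

\emph{Step 5: the limit is unique and positive.} Fix $0<\varepsilon\le1/(2M)$ and take $K=Nm$ with $m$ large. Let $U_\infty$ be any limit point. Pass to a further subsequence along which $\Xi/\omega\to\Xi_\infty$ and $Y/\omega\to Y_\infty$ pointwise. By Step 3 and \eqref{subexp}, only the two ends of each convolution contribute in the limit. So \eqref{renewal} and \eqref{compare} yield, for $x\notin F$,
\begin{align*}
U_\infty(x)&=Y_\infty(x)+\sum_{x'}\big[\hXi(x,x')U_\infty(x')+\Xi_\infty(x,x')\Phi(x')\big],\\
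\pm c_0h^\pm(x)&\ge\pm\sum_{x'}\big[\hXi(x,x')c_0h^\pm(x')+\Xi_\infty(x,x')g^\pm(x')\big].
\end{align*}
On the level $S=K$ we have $\chi^\pm=1\pm(AK^{-2}+\varepsilon)\psi$, so \eqref{harnack} gives
\[
\frac{\Phi(d_m)}{g(K-\ell)}\,g^-(x')\le\Phi(x')\le\frac{\Phi(d_m)}{g(K+\ell)}\,g^+(x').
\]

Now put $x=d_n$ and let $n\to\infty$. The terms containing $\hXi$ stay bounded, by \eqref{compare} and the boundedness of $g$. Also $h^\pm(d_n)\sim(1\pm\varepsilon M)h(Nn)\to\infty$, and $Y_\infty\le C\sigma^Kc_0h^+$. Hence all limit points of $U_\infty(d_n)/(c_0h(Nn))$ lie between
\[
(1-\varepsilon M)\frac{\Phi(d_m)}{g(K-\ell)}\qquad\text{and}\qquad(1+\varepsilon M)\Big(\frac{\Phi(d_m)}{g(K+\ell)}+C\sigma^K\Big).
\]
These two numbers are positive and do not depend on $U_\infty$. By \eqref{Phi} and Lemma~\ref{single}, their ratio tends to $1$ as $m\to\infty$ and then $\varepsilon\to0$. Thus every limit point $U_\infty$ is positive, and the constant of proportionality between any two is $1$. \hfill$\square$

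\subsection{Proof of Theorem \ref{main}}
Let $\theta_0=\rho_0^{-1/2}$. Fix $\theta_1\in(1,\theta_0)$ and a large $K$. The entries of $\hXi$ for $\cL_i$ are power series in $\theta$ with nonnegative coefficients. They converge at $\theta_1$ by Proposition~\ref{pooled}, and are not all constant because $F$ contains a state with an idle server. So their Perron root $r_i(\theta)$ is continuous and strictly increasing on $[1,\theta_1]$. At $\theta=1$, $\cL_i$ is a defective generator, so $r_i(1)<1$. Hence $\theta_c=\rho_c^{-1/2}$ lies in $(1,\theta_0]$. It depends only on the $m_j$ and the routing rule.

If $\theta<\theta_c$, every $\cL_i$ is transient and Proposition~\ref{pooled} applies to every $P_i$. The terms with the smallest $a$, namely $N\mu_1/\mu$, dominate. This proves part 3.

If $\theta=\theta_c<\theta_0$, then $\max_ir_i=1$, and Proposition~\ref{pooled} gives \eqref{pure} with $\gamma=\gamma_*$. If $\theta_c<\theta<\theta_0$, then some $r_i>1$, so $\cL_i-\zeta I$ is not transient for small $\zeta>0$. By monotonicity this remains true at every larger $\theta$. Thus $\min_i\gamma_i<\gamma_*=\gamma_0$ whenever $\rho_0\le\rho<\rho_c$.

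Whenever $\min_i\gamma_i<\gamma_0$, Proposition~\ref{isolated} gives \eqref{pure} with $\gamma=\min_i\gamma_i>0$. The only case left is $\rho\le\rho_0$ with $\min_i\gamma_i\ge\gamma_0$. There Proposition~\ref{isolated} and Lemma~\ref{lower} give $\gamma=\gamma_0$.

It remains to check that $\gamma=\gamma_*$ if $\rho=\rho_c=\rho_0$. For $\theta<\theta_0$, transience forces $e^{t\cL_i}(x,x)\le1$, since this function of $t$ is supermultiplicative. By monotone convergence the bound holds at $\theta_0$. So every $\gamma_i\ge\gamma_*$, and $\gamma=\gamma_0=\gamma_*$. \hfill$\square$

\subsection{Proof of Theorem \ref{sym}}
Take $\mu_j=1$, so that $\lambda=N\rho$. The bound on $\rho_0$ follows from $N(1-\sqrt{\rho_0})^2<1$. By Theorem~\ref{main}, it suffices to show that $\gamma<\gamma_0=1-z^N$ for every $\rho\le\rho_0$.

\emph{A test function for $N\ge3$.} We construct a bounded $f>0$ with $(Q_1+1-\delta)f\ge0$ for some $\delta>\rho^{N/2}\ge z^N$. This gives $\gamma\le1-\delta<\gamma_0$. We check the required conditions at $\delta=\rho^{N/2}$. They are strict, so they persist for slightly larger $\delta$.

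Let $\mathcal E$ be the generator of the Erlang loss system on $\{0,\dots,N-1\}$, with arrival rate $\lambda$ and unit service rates. Let $I_*$ be the indicator of its top state, and put
\[
F_1=(\delta-\mathcal E)^{-1}I_*,\qquad F_2=\tfrac12(\delta-\mathcal E)^{-1}F_1,\qquad\Delta=(F_2-F_1)(N-1).
\]
Both functions are increasing, because birth-death chains are stochastically monotone. By reversibility, $\Delta$ is the mean of $\frac12(\delta+s)^{-2}-(\delta+s)^{-1}$ under a probability measure on the eigenvalues $s$ of $-\mathcal E$. This integrand is at least $-1/2$. The mass at $s=0$ is the loss probability $\lambda^{N-1}/((N-1)!\,Z)$, where $Z=\sum_{l<N}\lambda^l/l!$. Therefore
\begin{equation}\label{erlang}
\rho\Delta\ge\frac{N^N}{N!\,Z}\Big(\frac12-\delta\Big)-\frac\rho2.
\end{equation}
If $\Delta>0$, then $F_2\ge F_1$ everywhere by the maximum principle, since $(\delta-\mathcal E)(F_2-F_1)\ge0$ below the top state.

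Let $l$ be the number of busy servers other than server $1$, and set $f(x)=F_{\min(n_1,2)}(l)$. The count $l$ rises at rate $\lambda$ while $l<N-1$, and falls at rate at most $l$. So for $n_1\ge2$,
\[
(Q_1+1-\delta)f\ge(\mathcal E-\delta)F_2+\tfrac12F_1=0.
\]
For $n_1=1$ and $l=N-1$, an arrival joins queue $1$ with probability at least $1/N$. So for $n_1=1$ we have $(Q_1+1-\delta)f\ge(\rho\Delta-1)I_*(l)$. It is thus enough to have $\rho\Delta>1$.

\emph{The case $N\ge4$.} Let $y=1-0.95/\sqrt N$. Then $y^N\le e^{-0.95\sqrt N-0.45}<0.096$, so $N(1-y)^2<1-y^N$ and $\rho\le\rho_0<y^2$. Using $Z\le e^\lambda$ and $N!\le e\sqrt N(N/e)^N$ in \eqref{erlang},
\[
\rho\Delta\ge0.404\,e^{1.9\sqrt N-1.91}/\sqrt N-\rho/2.
\]
The first term exceeds $1.33$ for $N=4$, where $\rho<0.28$. It exceeds $1.8$ for $N\ge5$. Hence $\rho\Delta>1$.

\emph{The case $N=3$.} Here $\rho_0=(\sqrt6-2)^2<0.2021$, so $\lambda<0.607$ and $\delta<0.091$. Inequality \eqref{erlang} gives $\rho\Delta>1.09$ for $\rho\le0.17$, which suffices, and $\rho\Delta>0.92$ for $0.17\le\rho\le\rho_0$.

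In the second range, add $1/4$ to $f$ at the states with $n_1=1$ and $l=2$ other than $(1,1,1)$. This only increases $(Q_1+1-\delta)f$ at the unchanged states. At $(1,1,1)$ its value becomes $\rho\Delta-1+\rho/2>0$.

The equation for $F_1$ at $l=1$ gives $(\lambda+\delta)(F_1(2)-F_1(1))\ge\delta F_1(2)$. The equation at $l=2$ is $\delta F_1(2)+2(F_1(2)-F_1(1))=1$. Hence $\delta F_1(2)\le1/3$. At a changed state with $\min(n_2,n_3)=1$,
\[
(Q_1+1-\delta)f\ge\tfrac32\rho\Delta-\tfrac14\big(\tfrac12\lambda+2+\delta\big)-\tfrac12\big(1+\delta F_1(2)\big)>1.38-0.6-\tfrac23>0.
\]
At the other changed states its value is $\lambda(\Delta-\frac14)-\delta(F_1(2)+\frac14)>0$.

\emph{The case $N=2$.} Here $\lambda=z(1-z)$ with $0<z\le1/3$. Suppose that $\gamma=\gamma_0$. Then $\gamma_1\ge\gamma_0$ by Proposition~\ref{isolated}. A positive subinvariant function exists at the decay parameter~\cite{kingman63}, so there is $f>0$ with $(Q_1+\gamma_0)f\le0$. Normalize it by $f_{11}=1$. If $f^\uparrow_{mn}$ denotes the mean of $f$ after an arrival in state $(m,n)$, then
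\[
(1+z)f_{mn}\ge\lambda f^\uparrow_{mn}+\big(1-\tfrac1m\big)f_{m-1,n}+f_{m,n-1}\quad(n\ge1),\qquad
zf_{m0}\ge\lambda f_{m1}+\big(1-\tfrac1m\big)f_{m-1,0}.
\]
The states $(1,0)$, $(1,1)$, $(1,2)$, $(2,0)$ and $(2,1)$ give
\[
f_{21}+f_{12}\le\frac4{1-z},\quad f_{12}\ge\frac{\lambda f_{22}+1}{1+z},\quad f_{20}\ge(1-z)\Big(f_{21}+\frac1{2z}\Big),\quad f_{21}\ge\frac{1-z}2f_{22}+\frac1{4z^2}.
\]
If $z\le1/4$, state $(2,2)$ gives $f_{22}\ge0.8f_{21}\ge3.2$. Then $f_{21}+f_{12}\ge5.2+0.8>16/3$, a contradiction.

If $1/4\le z\le1/3$, then $\lambda\ge3/16$ and $\lambda/(1+z)\ge0.15$. So $f_{21}\ge f_{22}/3+9/4$, $f_{12}\ge0.15f_{22}+3/4$ and $f_{20}\ge\frac23f_{21}+1$. As $f_{21}+f_{12}\le6$, we get $f_{22}<6.21$. Put $X=\lambda f_{32}$. States $(3,0)$ and $(3,1)$ give $2zf_{31}\ge X+2f_{21}+2$, and state $(3,3)$ gives $\lambda f_{33}\ge\frac34X$. State $(3,2)$ then yields
\[
\tfrac43X\ge\tfrac9{64}X+\tfrac18f_{22}+\tfrac13(X+2f_{21}+2),\qquad\text{so that}\qquad X\ge0.4f_{22}+2.5.
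\]
State $(2,3)$ gives $\lambda f_{23}\ge0.15(\frac34X+f_{22})$. Finally, state $(2,2)$ gives
\[
\tfrac43f_{22}\ge\tfrac12(X+\lambda f_{23})+\tfrac12f_{12}+f_{21}\ge0.705f_{22}+4.01.
\]
Hence $f_{22}>6.3$, again a contradiction. \hfill$\square$

\subsection{Proof of Proposition \ref{pair}}
The lower bound is $\rho_0$. For the upper bound, put
\[
A=\frac{2m_1}{m_2},\qquad\theta=1+\frac{Am_1}{m_2(1+A)}<\theta_0,\qquad f=1+Am_2^{\,n},\qquad n=\min(n_1,n_2).
\]
If $n=0$, then $\cL_if\le-Am_1+(\theta-1)m_2(1+A)=0$. If $n\ge1$ and queue $j$ is strictly shorter than the other, then $\cL_if\le Am_2^{\,n}m_1(m_j/m_2-1)\le0$. On the diagonal,
\[
n\,\cL_if=-m_i+Am_2^{\,n-1}(nm_1-m_i)\le m_1\big[2(n-1)m_1m_2^{\,n-2}-1\big]\le0.
\]
The last step holds because a binomial variable with success probability $m_1\le1/2$ equals $1$ with probability at most $1/2$. Off the diagonal the inequality $\cL_if\le0$ is strict, since $c_i<1$. So both $\cL_i$ are transient at $\theta$. By continuity of the Perron roots, $\theta_c>\theta$, which is the stated bound. \hfill$\square$

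\subsection{Proof of Proposition \ref{offset}}
By Proposition~\ref{isolated} and Lemma~\ref{lower}, it suffices to find for each $i$ a function $f>0$ with $(Q_i+\gamma_0)f\le0$, since then $\gamma_i\ge\gamma_0$. For $i=2$ take $f=(\mu_2/\lambda)^{n_2/2}$, which satisfies $Q_2f\le-(\sqrt{\mu_2}-\sqrt\lambda)^2f$.

For $i=1$ let $w=z^{-2}$, choose $v\in(1/z,w)$, and take $f=(w^{n_1}-v^{n_1})/n_1+\varepsilon z^{-n_1-n_2}$. Since $\gamma_0=\Lambda(z)=\mu_1(1-1/w)$,
\[
(Q_1+\gamma_0)f\le\Big[\varepsilon\mu_2z^{-n_1}-\mu_1\Big(\frac1v-\frac1w\Big)\frac{v^{n_1}}{n_1}\Big]+\frac1{n_1}\Big[\lambda p_1(x)w^{n_1+1}-\varepsilon\mu_1z^{1-n_1-n_2}\Big].
\]
For small $\varepsilon>0$ the first bracket is negative for all $n_1\ge1$. If $p_1(x)>0$, then $n_2\ge n_1+k_1$, so $z^{-n_1-n_2}\ge w^{n_1}z^{-k_1}$. The second bracket is therefore negative once $k_1$ is large. \hfill$\square$

\end{document}
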